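# Sharing the Value-at-Risk with Nonlinear Contracts: Sharp Thresholds under Wasserstein Ambiguity around a Normal Distribution

Claude

*Autonomous unpublished manuscript*

In the risk-sharing game of Chen and Xie (2021), a coalition is charged the worst-case value-at-risk of its pooled cost. We ask what happens to this game, and to its core, when the members may divide that cost through arbitrary contracts written on the individual costs. Under the convex moment ambiguity set, nothing changes. Our main results concern a fixed risk level and a type-1 Wasserstein ball around a normal distribution, with the Mahalanobis norm. There we determine the value of large coalitions asymptotically, uniformly in the radius. It is asymptotically optimal to let the member with the largest standardized shock pay the whole excess over a retention. Let $\varepsilon^\star$ be the nominal risk level that reproduces the worst-case value-at-risk of a linear position, and let $n^\star=(2/\mathrm e)\log(1/\varepsilon^\star)/\varepsilon^\star$. As the radius grows, the core is non-empty for every covariance matrix up to $\mathrm e^{-1/4}n^\star$ agents, and the total risk can be driven to $-\infty$ beyond $n^\star$ agents. Both thresholds are sharp up to a factor $1+o(1)$. The proofs rest on a dimension-free covering theorem. In a special case, it says that any $m$ sets of Gaussian measure $1/2$ are met by one ball of squared radius $2\log m-3\log\log m+2-\log(16\pi)+o(1)$, and that this is best possible.

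*Key words:* Risk sharing; value-at-risk; distributionally robust optimization; regulatory arbitrage; Gaussian isoperimetry.

---

## 1. Introduction

Let the agents in $N=\{1,\dots,n\}$ face random costs $\tilde{\boldsymbol x}=(\tilde x_i)_{i\in N}$ whose joint distribution is only known to lie in an ambiguity set $\mathcal F$. At a common risk level $\varepsilon\in(0,1)$, each agent assesses a cost $\tilde y$ by its worst-case value-at-risk (VaR),

$$\mathcal F\text{-VaR}_{1-\varepsilon}[\tilde y]=\inf\Big\{w\ \Big|\ \sup_{\mathbb P\in\mathcal F}\mathbb P[\tilde y>w]\le\varepsilon\Big\}.$$

Chen and Xie (2021) study the cooperative game $C(S)=\mathcal F\text{-VaR}_{1-\varepsilon}[\boldsymbol e_S^\top\tilde{\boldsymbol x}]$, where $\boldsymbol e_S$ is the indicator vector of $S\subseteq N$. They construct core allocations for convex moment ambiguity sets and for several classes of Wasserstein balls.

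A coalition achieves $C(S)$ by dividing its pooled cost in fixed proportions. For a coherent risk measure, no other division does better. The subadditivity that Chen and Xie establish, however, concerns only sums of the original costs. If all contracts are allowed, the cost of a coalition is

$$C^\sharp(S)=\inf\Big\{\sum_{i\in S}\mathcal F\text{-VaR}_{1-\varepsilon}[y_i(\tilde{\boldsymbol x})]\ \Big|\ y_i:\mathbb R^n\to\mathbb R\text{ Borel},\ \sum_{i\in S}y_i(\boldsymbol x)=\boldsymbol e_S^\top\boldsymbol x\ \ \forall\boldsymbol x\Big\}.\tag{1}$$

Under a single atomless distribution, $\lceil1/\varepsilon\rceil$ agents can make this quantity $-\infty$ by each taking a slice of the tail. Ambiguity obstructs such slicing, because each agent's worst-case distribution moves mass into that agent's own slice. *How many agents can a given ambiguity set withstand, and for how many does the core survive?*

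For the convex moment ambiguity set, a short argument gives $C^\sharp=C$. For the Wasserstein ball around a normal distribution with the Mahalanobis norm, $C(S)$ is a nominal VaR at a smaller risk level $\varepsilon^\star$. This suggests that the critical number of agents is $1/\varepsilon^\star$. We prove that, for fixed $\varepsilon$ and growing radius, it is asymptotic to the larger number

$$n^\star=\frac{2}{\mathrm e}\cdot\frac{\log(1/\varepsilon^\star)}{\varepsilon^\star}.\tag{2}$$

For some covariance matrices the core disappears earlier, at $\mathrm e^{-1/4}n^\star$ agents (Theorem 2). Both statements follow from an asymptotic formula for $C^\sharp$ (Theorem 1).

The main difficulty is to rule out all other contracts. We do so by showing that, among covers of Gaussian space by $m$ arbitrary sets, the regular simplex partition asymptotically minimizes the largest Gaussian measure of a $t$-neighborhood, over a wide range of $t$ (Theorem 3).

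### 1.1. Relevant Literature

Reducing capital by splitting a position is called regulatory arbitrage by Wang (2016). Embrechts et al. (2018) show that, under one atomless distribution, the risk levels of VaR agents add up. The closest work to ours is Liu et al. (2026). They express the inf-convolution of worst-case quantiles through unions of sets of small worst-case probability, and they study Wasserstein balls around empirical distributions. Our Lemma 1 is their reduction, and our contribution is the asymptotic solution of the resulting covering problem in the normal model. Other forms of ambiguity are treated by Liu et al. (2022) and Liu and Schied (2025), and Assa (2026) shows that risk levels need not add up under ambiguity. Contracts in which the agent with the largest loss pays for the group appear, for infinite-mean losses, in the preprint *One pays for all* (2026).

The simplex partition is known to solve other Gaussian extremal problems. It minimizes perimeter (Milman and Neeman 2022; see also Schechtman 2011 and Lu et al. 2026), and the regular simplex is extremal for maxima of Gaussian linear forms (Mulgund 2026). These results do not address distant neighborhoods of arbitrary sets. For those, the best bound known to us comes from applying the isoperimetric inequality to a cell of measure at least $1/m$. Theorem 3 improves the effective measure $1/m$ by an unbounded factor, with the sharp constant. In spirit it resembles the density bounds for coverings by balls and caps of Coxeter et al. (1959) and Jones and McPartlon (2019), but it assumes nothing about the shape of the sets.

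Section 2 collects the tools. Sections 3 and 4 treat the two ambiguity sets, and Section 5 presents the covering theorem. The proofs are in Section 7.

## 2. Preliminaries

### 2.1. Contracts, Core and Safe Sets

**Definition 1 (Core).** With $C^\sharp(\emptyset)=0$, the core of $\langle N,C^\sharp\rangle$ consists of all $\boldsymbol a\in\mathbb R^n$ such that $\boldsymbol e_N^\top\boldsymbol a=C^\sharp(N)$ and $\boldsymbol e_S^\top\boldsymbol a\le C^\sharp(S)$ for all $S\subseteq N$.

**Definition 2 (Safe Set).** A Borel set $A\subseteq\mathbb R^n$ is *safe* if $\mathbb P[\tilde{\boldsymbol x}\in A]\le\varepsilon$ for all $\mathbb P\in\mathcal F$.

**Lemma 1** (cf. Liu et al. 2026, Theorem 2). *For $S\ne\emptyset$, the value $C^\sharp(S)$ is the infimum of all $w$ such that $\{\boldsymbol x\mid\boldsymbol e_S^\top\boldsymbol x>w\}$ can be covered by $|S|$ safe sets.*

In particular, $C^\sharp\le C$.

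### 2.2. Tail Means and Gaussian Inequalities

For an integrable random variable $F$ with quantile function $Q_F$, define the lower tail mean

$$\mathcal L(F)=\frac1\varepsilon\int_0^\varepsilon Q_F(u)\,du=-\text{CVaR}_{1-\varepsilon}[-F].$$

It is monotone for the usual stochastic order $\preceq$ and is $(1/\varepsilon)$-Lipschitz in $L^1$. On an atomless probability space it has the standard representations

$$\mathcal L(F)=\min_{\mathbb P[\mathcal E]=\varepsilon}\mathbb E[F\mid\mathcal E]=\max_{s\in\mathbb R}\big\{s-\mathbb E(s-F)^+/\varepsilon\big\}.\tag{3}$$

We write $|\cdot|$ for the Euclidean norm, $d(z,A)$ for the distance to a set, and $A^t=\{z\mid d(z,A)\le t\}$. The vector $Y$ has the standard Gaussian law $\gamma$. The variables $Z,Z',Z_1,Z_2$ are standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. We set $q=\Phi^{-1}(\varepsilon)$ and $c_\varepsilon=\phi(q)/\varepsilon$, so that $\mathcal L(Z)=-c_\varepsilon$. We use three classical facts.

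- **(G1)** If $\gamma(A)\ge\Phi(b)$, then $d(Y,A)\preceq(Z-b)^+$. This is the Gaussian isoperimetric inequality (Sudakov and Tsirelson 1974, Borell 1975).
- **(G2)** If $\xi$ is 1-Lipschitz and $\mathbb E\xi(Y)\le c$, then $\mathbb E\chi(\xi(Y))\le\mathbb E\chi(c+Z)$ for every non-decreasing convex $\chi$. In particular, $\mathbb E\mathrm e^{s\xi(Y)}\le\mathrm e^{sc+s^2/2}$ and $\mathbb P[\xi(Y)>c+s]\le\mathrm e^{-s^2/2}$ for $s\ge0$.
- **(G3)** If $\gamma(A)\ge\Phi(b)$, then $\gamma(A+h)\ge\Phi(b-|h|)$ (Kuelbs and Li 1998).

To obtain (G2) from (G1), note that $\xi(Y)$ has the law of $T(Z)$ for some non-decreasing 1-Lipschitz $T$. Then $\mathbb E[\chi'(T(Z))(c+Z-T(Z))]\ge0$, since both factors are non-decreasing in $Z$ and have non-negative means.

We also use the following expansions, valid as $r\to\infty$ for bounded $x$ and $k=1,2$:

$$\bar\Phi(r)\sim\frac{\phi(r)}r,\qquad\bar\Phi\Big(r-\frac xr\Big)\sim\mathrm e^x\bar\Phi(r),\qquad\mathbb E\Big[\Big(\Big(Z-r+\frac xr\Big)^+\Big)^k\Big]\sim\frac{k!\,\mathrm e^x}{r^k}\bar\Phi(r).\tag{4}$$

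## 3. Convex Moment Ambiguity Set

Let $\mathcal F_{\rm M}$ consist of the distributions on a convex compact set $\mathcal X$ that have mean $\boldsymbol\mu\in\operatorname{int}\mathcal X$ and satisfy $\mathbb E[\boldsymbol g(\tilde{\boldsymbol x})]\le\boldsymbol\nu$. Here $\boldsymbol g$ has closed convex components and $\boldsymbol g(\boldsymbol\mu)<\boldsymbol\nu$. Theorem 2 of Chen and Xie (2021) states that

$$C(S)=\max\big\{\boldsymbol e_S^\top\boldsymbol x\ \big|\ \boldsymbol x,\boldsymbol y\in\mathcal X,\ \ \varepsilon\boldsymbol x+(1-\varepsilon)\boldsymbol y=\boldsymbol\mu,\ \ \varepsilon\boldsymbol g(\boldsymbol x)+(1-\varepsilon)\boldsymbol g(\boldsymbol y)\le\boldsymbol\nu\big\}.\tag{5}$$

The worst case puts the whole tail on one point, and no contract in (1) can slice a point. This leads to the following observation.

**Proposition 1.** *Under $\mathcal F_{\rm M}$, we have $C^\sharp(S)=C(S)$ for all $S\subseteq N$.*

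The core allocation of Chen and Xie therefore remains stable against all contracts, for any number of agents.

## 4. Wasserstein Ambiguity Set

Throughout this section, $\mathcal F$ is the type-1 Wasserstein ball of radius $\theta>0$ around the normal distribution with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma\succ0$. The transport cost is the Mahalanobis norm $\sqrt{\boldsymbol x^\top\boldsymbol\Sigma^{-1}\boldsymbol x}$. We write $\mu_S=\boldsymbol e_S^\top\boldsymbol\mu$ and $\sigma_S^2=\boldsymbol e_S^\top\boldsymbol\Sigma\boldsymbol e_S$, and we measure the radius by

$$\eta=\theta/\varepsilon+c_\varepsilon.$$

If $\boldsymbol L\boldsymbol L^\top=\boldsymbol\Sigma$, the substitution $\boldsymbol z=\boldsymbol L^{-1}(\boldsymbol x-\boldsymbol\mu)$ turns $\mathcal F$ into the Euclidean Wasserstein ball around $\gamma$. In these standardized coordinates, safe sets have a known description.

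**Lemma 2** (cf. Xie 2021, Chen et al. 2024). *A non-empty Borel set $A$ is safe if and only if $\mathcal L(d(Y,A))+c_\varepsilon\ge\eta$.*

Applied to half-spaces, Lemma 2 recovers the formula $C(S)=\mu_S+\eta^\star\sigma_S$ of Chen and Xie (2021, Theorem 7), where $\eta^\star>\Phi^{-1}(1-\varepsilon)$ solves

$$\eta^\star+\mathbb E(Z-\eta^\star)^+/\varepsilon=\eta.\tag{6}$$

The effective risk level is $\varepsilon^\star=\bar\Phi(\eta^\star)$. By (6), $\eta^2-(\eta^\star)^2\to0$ as $\theta\to\infty$. Define

$$v_{m,n}=\inf\big\{v\ \big|\ \{z\in\mathbb R^n\mid z_1>v\}\text{ can be covered by }m\text{ safe sets}\big\}\in[-\infty,\eta^\star].$$

This number depends on $\varepsilon$ and $\theta$, but not on $\boldsymbol\mu$ or $\boldsymbol\Sigma$.

**Proposition 2.** *For $S\ne\emptyset$, we have $C^\sharp(S)=\mu_S+v_{|S|,n}\,\sigma_S$. The multiplier $v_{m,n}$ is non-increasing in $m$ and in $n$. It satisfies $v_{m,n}<\eta^\star$ if $m,n\ge2$, and $v_{m,n}\ge\Phi^{-1}(1-m\varepsilon^\star)$ if $m\varepsilon^\star<1$.*

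Every coalition of two or more agents thus gains strictly from nonlinear contracts. The last bound is what isoperimetry and the addition of risk levels give. The next two subsections show that it is not sharp.

### 4.1. Value of a Large Coalition

Given $S$ with $|S|=m$, choose $\boldsymbol L$ so that, in addition, $\boldsymbol L^\top\boldsymbol e_S=\sigma_S\boldsymbol e_S/\sqrt m$. This is possible because $\boldsymbol L$ may be multiplied on the right by any orthogonal matrix. We call $\tilde{\boldsymbol z}=\boldsymbol L^{-1}(\tilde{\boldsymbol x}-\boldsymbol\mu)$ the vector of *shocks*.

**Definition 3 (Largest-Shock Contract).** Let $i^\star$ be the first member of $S$ with the largest shock. The largest-shock contract with parameter $v$ has retention $w=\mu_S+v\sigma_S$ and assigns

$$\tilde y_i=\frac1m\min\{\boldsymbol e_S^\top\tilde{\boldsymbol x},w\}+(\boldsymbol e_S^\top\tilde{\boldsymbol x}-w)^+\,\mathbb I[i=i^\star]\qquad\forall i\in S.$$

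When the reference costs are i.i.d., one can take $\boldsymbol L$ to be a multiple of the identity, and the member with the largest cost pays the excess.

Let

$$\kappa_m=2\log m-3\log\log m+2-\log(16\pi),\qquad\Psi(v)=\mathbb E[((v-Z)^+)^2]=(1+v^2)\Phi(v)+v\phi(v).$$

The function $\Psi$ is an increasing bijection from $[-\infty,\infty)$ to $[0,\infty)$, with $\Psi(0)=1/2$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\delta>0$, there is $m_0$ such that the following hold for all $n\ge m\ge m_0$, all $\theta>0$ and all $v\in\mathbb R$.*

*(i) If $\Psi(v)\ge\eta^2-\kappa_m+\delta$, then the largest-shock contract with parameter $v$ gives any coalition $S$ of size $m$ a total risk of at most $\mu_S+v\sigma_S$.*

*(ii) If $\Psi(v)\le\eta^2-\kappa_m-\delta$, then no contract gives such a coalition a total risk below $\mu_S+v\sigma_S$.*

*Consequently,*

$$\big|\Psi(v_{m,n})-(\eta^2-\kappa_m)^+\big|\le\delta,$$

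*and $v_{m,n}=-\infty$ whenever $\eta^2\le\kappa_m-\delta$.*

If both $m$ and $\eta^2-\kappa_m$ tend to infinity, the formula reads $v_{m,n}^2=(\eta^\star)^2-\kappa_m-1+o(1)$. Contracts then lower the squared multiplier by an amount that depends asymptotically only on the size of the coalition. The theorem also identifies the radius needed to keep the risk of $n$ agents finite:

$$\theta=\varepsilon\big(\sqrt{\kappa_n}-c_\varepsilon\big)+o\big(1/\sqrt{\log n}\big).$$

**Remark 1.** The gain comes from observing the individual costs. If contracts may depend only on the pooled cost, the multiplier is $v_{m,1}$. For fixed $\delta>0$ and large $\theta$, the point $v=\eta-\delta$ satisfies $\mathcal L(|v+Z|)+c_\varepsilon\le v+2\mathbb E(Z-v)^+/\varepsilon<\eta$, so it lies in no safe subset of $\mathbb R$. Hence $v_{m,1}=\eta^\star-o(1)$ as $\theta\to\infty$, uniformly in $m$.

### 4.2. Thresholds for the Core

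For $\varepsilon\le1/2$, the core of the pooled game $\langle N,C\rangle$ is non-empty for every $n$ (Chen and Xie 2021, Theorem 7). With contracts, there are three regimes.

**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1)$, and define $n^\star$ by (2). The following hold for all sufficiently large $\theta$.*

*(i) If $n\le(1-\delta)\mathrm e^{-1/4}n^\star$, then for every $\boldsymbol\mu$ and $\boldsymbol\Sigma$ the core of $\langle N,C^\sharp\rangle$ contains the allocation*

$$a_i=\mu_i+v_{n,n}\,\boldsymbol e_{\{i\}}^\top\boldsymbol\Sigma\boldsymbol e_N/\sigma_N\qquad\forall i\in N.$$

*(ii) If $(1+\delta)\mathrm e^{-1/4}n^\star\le n\le(1-\delta)n^\star$, then all values $C^\sharp(S)$ are finite, but the core is empty for some $\boldsymbol\Sigma$.*

*(iii) If $n\ge(1+\delta)n^\star$, then $C^\sharp(N)=-\infty$ for every $\boldsymbol\mu$ and $\boldsymbol\Sigma$.*

The allocation in (i) is that of Chen and Xie, with $v_{n,n}$ in place of $\eta^\star$.

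## 5. Covering Gaussian Space

If $m$ sets cover $\mathbb R^n$, then (G1) shows that one of them satisfies $\gamma(A^t)\ge\Phi(t-r)$ with $\bar\Phi(r)=1/m$. Equality would require half-spaces, and many half-spaces of equal measure cannot tile the space. The next theorem shows that the correct relation is $\bar\Phi(r)\sim rt/(\mathrm e\,m)$. For $n\ge m$, the cells of the simplex partition are

$$K_i=\{z\in\mathbb R^n\mid z_i=\max\nolimits_{j\le m}z_j\},\qquad i=1,\dots,m.$$

**Theorem 3.** *Fix $\lambda>0$. There is $r_0$, depending only on $\lambda$, such that the following hold for all $r\ge r_0$ and $(\log r)^3\le t\le2r$.*

*(i) Let $\lambda<1/\mathrm e$ and $m\bar\Phi(r)\le\lambda rt$. In any dimension $n$, if the Borel sets $B_1,\dots,B_m$ satisfy $\gamma(B_i)\ge\Phi(r-t)$, then some point is at distance less than $t$ from all of them. Consequently, every cover of $\mathbb R^n$ by $m$ sets has a member $A$ with $\gamma(A^t)>\Phi(t-r)$.*

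*(ii) Let $\lambda>1/\mathrm e$, $m\bar\Phi(r)\ge\lambda rt$ and $n\ge m$. Then $\gamma(K_i^t)\le\Phi(t-r)$ for all $i$.*

The case $t=r$ has a particularly simple form.

**Corollary 1.** *Let $R_m$ be the infimum of all $R$ such that, in every dimension, any $m$ Borel sets of Gaussian measure at least $1/2$ are met by a single ball of radius $R$. Then $R_m^2=\kappa_m+o(1)$ as $m\to\infty$.*

For comparison, isoperimetry and a union bound give $R_m^2\le2\log m-\log\log m+O(1)$.

To prove Theorem 3(i), we start at a Gaussian point, where up to order $rt$ of the distance constraints may be slightly violated, and we repair them all in one step. This succeeds if the directions towards the sets $B_i$ cancel no more than orthogonal vectors would. To secure this for arbitrary sets, we choose the directions before adding a last, small portion of the noise. The directions that matter then correlate positively with that noise, which limits their cancellation.

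## 6. Conclusion

The two ambiguity sets respond differently to contracts. The convex moment set leaves no room for arbitrage. The Mahalanobis–Wasserstein ball around a normal distribution withstands about $n^\star$ agents when its radius is large, and it guarantees a non-empty core for about $\mathrm e^{-1/4}n^\star$ of them.

Our main results are asymptotic and come without rates. We do not prove that the largest-shock contract is exactly optimal for a fixed number of agents, and we do not treat other elliptical reference distributions.

## 7. Proofs

The proofs in Section 7.2 use Theorem 3, which is proved independently in Section 7.3.

### 7.1. Proofs for Sections 2 and 3

*Proof of Lemma 1.* Let $(y_i)$ be a contract with finite total risk, and let $w_i>\mathcal F\text{-VaR}_{1-\varepsilon}[y_i(\tilde{\boldsymbol x})]$. The sets $\{y_i>w_i\}$ are safe and cover $\{\boldsymbol e_S^\top\boldsymbol x>\sum_iw_i\}$.

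Conversely, a cover of $\{\boldsymbol e_S^\top\boldsymbol x>w\}$ by safe sets can be shrunk to a partition $(A_i)_{i\in S}$ into safe sets. Under the contract

$$y_i(\boldsymbol x)=\min\{\boldsymbol e_S^\top\boldsymbol x,w\}/|S|+(\boldsymbol e_S^\top\boldsymbol x-w)\,\mathbb I[\boldsymbol x\in A_i],$$

each member has worst-case VaR at most $w/|S|$. □

*Proof of Proposition 1.* Let $(\boldsymbol x,\boldsymbol y)$ solve (5). For $s\in(0,1)$, put $\varepsilon_s=(1-s)\varepsilon+s$ and $\boldsymbol x_s=((1-s)\varepsilon\boldsymbol x+s\boldsymbol\mu)/\varepsilon_s$. The distribution with mass $\varepsilon_s$ at $\boldsymbol x_s$ and the remaining mass at $\boldsymbol y$ has mean $\boldsymbol\mu$, and it lies in $\mathcal F_{\rm M}$ by convexity. As $\varepsilon_s>\varepsilon$, no safe set contains $\boldsymbol x_s$. Lemma 1 gives $C^\sharp(S)\ge\boldsymbol e_S^\top\boldsymbol x_s$, and the right-hand side tends to $C(S)$ as $s\downarrow0$. □

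### 7.2. Proofs for Section 4

*Proof of Lemma 2.* Let $Q$ be the quantile function of $d(Y,A)$. The stated condition is $\int_0^\varepsilon Q\ge\theta$. If it holds, then $Q>0$ on $(\varepsilon,1)$. Transporting $\gamma$ to a distribution with mass $u>\varepsilon$ on $A$ then costs at least $\int_0^uQ>\theta$, so $A$ is safe.

If the condition fails, then $\int_0^uQ<\theta$ for some $u>\varepsilon$. Moving the mass $u$ closest to $A$ to almost nearest points of a countable dense subset of $A$ costs at most $\theta$. Thus $A$ is not safe. □

*Proof of Proposition 2.* The formula for $C^\sharp$ follows from Lemma 1 and rotation invariance. Monotonicity in $m$ is clear. Monotonicity in $n$ holds because $A\times\mathbb R$ is safe whenever $A$ is, by Lemma 2.

For the strict inequality, split $\{z_1>v\}$ into the two quadrants $\{z_1>v,\ \pm z_2\ge0\}$. The distance to either one has the law of $F=\big[((v-Z_1)^+)^2+(Z_2^+)^2\big]^{1/2}$, with $Z_1,Z_2$ independent. At $v=\eta^\star$ we have $\mathcal L(F)\ge\mathcal L((v-Z_1)^+)=\theta/\varepsilon$. Under equality, an event attaining $\mathcal L(F)$ in (3) would also attain $\mathcal L((v-Z_1)^+)$, and would therefore be $\{Z_1\ge-q\}$. Equality would also force $Z_2\le0$ almost surely on this event, which is false. So the inequality is strict, and the quadrants remain safe for slightly smaller $v$.

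Finally, let $A$ be safe with $\gamma(A)=\bar\Phi(v)>0$. By (G1), $d(Y,A)\preceq(v+Z)^+$, so the half-space $\{z_1>v\}$ is safe and $v\ge\eta^\star$. Every safe set thus has Gaussian measure at most $\varepsilon^\star$, which gives the last bound. □

For Theorem 1 we need an expansion. Limits are taken along sequences, and $o_2(1)$ denotes a random variable that tends to zero in $L^2$.

**Lemma 3.** *Let $R\to\infty$, and let $F\ge0$ satisfy $F^2=(R+Z)^2+V+o_2(1)$, where $V$ is bounded in $L^2$. Then*

$$\mathbb E\big|F-R-Z-V/(2R)\big|=o(1/R).\tag{7}$$

*If $V$ is independent of $Z$, then $(\mathcal L(F)+c_\varepsilon)^2=R^2+\mathbb EV+o(1)$.*

*Proof.* Put $V'=F^2-(R+Z)^2$. On $\{Z\ge-R/2\}$ we have $R(F-R-Z)=V'\cdot R/(F+R+Z)$. The last factor lies in $[0,2]$ and tends to $1/2$ in probability. The complementary event has probability at most $\mathrm e^{-R^2/8}$, and on it $|F-R-Z|\le2|R+Z|+|V'|^{1/2}$. The Cauchy–Schwarz inequality now gives (7).

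Suppose that $V$ is independent of $Z$. In (3), use the event $\{Z\le q\}$ for an upper bound and the point $q$ for a lower bound. Since $\mathbb E(q-Z-x)^+\le\mathbb E(q-Z)^+-\varepsilon x+x^2/2$ for all $x$, we obtain

$$\mathcal L\big(Z+V/(2R)\big)=-c_\varepsilon+\mathbb EV/(2R)+O(R^{-2}).$$

Together with (7), this proves the second claim. □

*Proof of Theorem 1.* The final assertions follow from (i) and (ii), since $\Psi$ is an increasing bijection. We prove (i) and (ii) by contradiction, along a sequence of counterexamples with $m\to\infty$. After passing to a subsequence, $v$ converges in $[-\infty,\infty]$.

We first record two facts. By (4), for every fixed $c$,

$$r^2=\kappa_m+c\quad\Longrightarrow\quad m\bar\Phi(r)/r^2\to\mathrm e^{-1-c/2}.\tag{8}$$

Next, if $r\to\infty$, $F\ge0$ and $Z_1,Z_2$ are independent, then

$$F^2=((v-Z_1)^+)^2+(r+Z_2)^2+o_2(1)\quad\Longrightarrow\quad(\mathcal L(F)+c_\varepsilon)^2=r^2+\Psi(v)+o(1).\tag{9}$$

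When $v$ is bounded above, (9) is Lemma 3 with $R=r$. When $v\to\infty$, removing the positive part changes $F^2$ by $o_2(1)$. A rotation then gives $(v-Z_1)^2+(r+Z_2)^2=(R+Z)^2+Z'^2$, with $R^2=v^2+r^2$ and $Z,Z'$ independent. Lemma 3 applies again, and $\Psi(v)=v^2+1+o(1)$. Note also that truncating $Z_2$ from above or below, at a level of absolute value at least $\log r$, changes $(r+Z_2)^2$ by $o_2(1)$.

*Part (i).* Let $S=\{1,\dots,m\}$ and $r^2=\kappa_m-\delta/2$. By (8) and Theorem 3(ii), $\gamma(K_i^t)\le\Phi(t-r)$ for $t=r+\log r$. By (G1), the same inequality holds for all smaller $t\ge0$. Hence

$$d(Y,K_i)\succeq(r+\min\{Z_2,\log r\})^+.$$

In shock coordinates, member $i$ pays more than $w/m$ only on $A_i=K_i\cap\{\boldsymbol e_S^\top z/\sqrt m>v\}$. The cell $K_i$ is invariant under translation along $\boldsymbol e_S$. With $Z_1=\boldsymbol e_S^\top Y/\sqrt m$, it follows that

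$$d(Y,A_i)^2=((v-Z_1)^+)^2+d(Y,K_i)^2,$$

and that the two terms are independent. By (9),

$$\big(\mathcal L(d(Y,A_i))+c_\varepsilon\big)^2\ge r^2+\Psi(v)-o(1)\ge\eta^2+\delta/2-o(1).$$

All the sets $A_i$ are therefore eventually safe, so the total risk is at most $w$. This is the desired contradiction.

*Part (ii).* A counterexample has $v_{m,n}<v$, so $\{z_1\ge v\}$ is covered by safe sets $A_1,\dots,A_m$. Put $Z_1=Y_1$ and $r^2=\kappa_m+\delta/2$. Then

$$\eta^2\ge r^2+\Psi(v)+\delta/2.\tag{10}$$

Apply (8), Theorem 3(i) with $t=r-\log r$, and (G1). They show that every cover of a Euclidean space by $m$ sets has a member $A$ with

$$d(Y,A)\preceq r+\max\{Z,-\log r\}.\tag{11}$$

*Case 1: $v\to\infty$.* The traces of the sets $A_i$ on the hyperplane $\{z_1=v\}$ cover that hyperplane. By (11), for some $i$,

$$d(Y,A_i)^2\preceq(v-Z_1)^2+(r+\max\{Z_2,-\log r\})^2,$$

with $Z_1,Z_2$ independent. Lemma 2 and (9) give $\eta^2\le r^2+\Psi(v)+o(1)$, contradicting (10).

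*Case 2: $\lim v<\infty$.* Choose a fixed compact interval $J=[v',v'']$ with $v'>\lim v$ such that $V=d(Z_1,J)^2$ eventually satisfies $\mathbb EV\le\Psi(v)+\delta/4$. Let $\Pi$ be the metric projection onto $J\times\mathbb R^{n-1}$. The sets $\Pi^{-1}(A_i)$ cover $\mathbb R^n$, so one of them, $A=\Pi^{-1}(A_i)$, satisfies (11). Put $f=d(Y,A)$ and $F=d(Y,A_i)$.

For any two points $z,z'$ we have $|z_1-(\Pi z')_1|\le\max\{|z_1-z_1'|,\,d(z_1,J)\}$. Therefore $F^2\le f^2+V$. On an enlarged probability space, choose a standard normal $Z$ with $f=Q_f(\Phi(Z))$. Then $f\le r+\max\{Z,-\log r\}$ almost surely. With $\mathcal E=\{Z\le q\}$, Lemma 2, (3) and (7) yield

$$\eta\le\mathbb E[F\mid\mathcal E]+c_\varepsilon\le r+\frac{\mathbb E[V\mid\mathcal E]+o(1)}{2r}.$$

This contradicts (10) once we show that

$$\limsup\mathbb E[V\mid\mathcal E]\le\mathbb EV.\tag{12}$$

Since $\mathbb EF\ge\mathcal L(F)\ge r-c_\varepsilon$, (G2) shows that $F\to\infty$ in probability. Hence $f\to\infty$ in probability, and $(F-f)^+\le\min\{\sqrt V,V/F\}\to0$ in $L^1$. Thus $\mathcal L(f)\ge r-c_\varepsilon-o(1)$. Combined with the upper bound (11), this forces $Q_f-r\to\Phi^{-1}$ in $L^1(0,\varepsilon)$. By monotonicity,

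$$\mathbb P[f\le r+s]\to\Phi(s)\qquad\text{for every }s<q.\tag{13}$$

Let $D$ be the distance from $(Y_2,\dots,Y_n)$ to the projection of $A$ onto the last $n-1$ coordinates. It is independent of $V$. Since $\Pi(A)\subseteq A$,

$$D^2\le f^2\le D^2+(|Z_1|+|v'|+|v''|)^2,$$

so $f-D\to0$ in probability. Fix $s<q$. By (13), the events $\{f\le r+s\}$ and $\{D\le r+s\}$ differ by a set of probability $o(1)$. The first is eventually contained in $\mathcal E$, because $f$ is a non-decreasing function of $Z$. Consequently,

$$\mathbb E[V;\mathcal E]\le\Phi(s)\,\mathbb EV+\sqrt{\mathbb E[V^2]\,(\varepsilon-\Phi(s))}+o(1).$$

Letting $s\uparrow q$ proves (12). □

*Proof of Theorem 2.* By (4) and (6), $n^\star\sim\sqrt{2\pi}\,\eta^3\mathrm e^{\eta^2/2-1}$ as $\theta\to\infty$. Hence

$$\eta^2-\kappa_m=2\log(n^\star/m)+o(1),$$

uniformly for $m/n^\star$ in compact subsets of $(0,\infty)$. Recall that $\Psi(0)=1/2$. Theorem 1 and the monotonicity in Proposition 2 now give, for large $\theta$:

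- $v_{n,n}>0$ in case (i);
- $-\infty<v_{n,n}\le v_{n-1,n}<0$ in case (ii);
- $v_{n,n}=-\infty$ in case (iii), which proves (iii).

In case (i), the allocation sums to $C^\sharp(N)$. The Cauchy–Schwarz inequality gives $\boldsymbol e_S^\top\boldsymbol a\le\mu_S+v_{n,n}\sigma_S\le\mu_S+v_{|S|,n}\sigma_S=C^\sharp(S)$.

In case (ii), all values are finite by monotonicity. Take $\boldsymbol\Sigma=\boldsymbol I-(1-s)\boldsymbol e_N\boldsymbol e_N^\top/n$ with $s\in(0,1)$. Then $\sigma_N^2=ns$ and $\sigma_{N\setminus\{i\}}^2\ge1/2$. Adding the core constraints of the $n$ coalitions $N\setminus\{i\}$ would give

$$(n-1)\,v_{n,n}\sqrt{ns}\le n\,v_{n-1,n}/\sqrt2<0.$$

The multipliers do not depend on $s$, so this fails for small $s$. □

### 7.3. Proofs for Section 5

*Proof of Theorem 3(i).* The statement on covers follows from the first statement. Indeed, if every non-empty member of a cover satisfied $\gamma(A_i^t)\le\Phi(t-r)$, we could take $B_i=\mathbb R^n\setminus A_i^t$. A point at distance less than $t$ from every $B_i$ would then lie in no $A_i$.

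We prove the first statement. All estimates are uniform in $t$, $m$, $n$ and the sets $B_i$. Put

$$\ell=(\log r)^2,\qquad\tau=\ell/r,\qquad\alpha=\sqrt{1-\tau^2}.$$

Write $Y=X+\tau W$, where $X/\alpha$ and $W$ are independent standard Gaussian vectors. Below, $Z$ and $Z'$ are independent. Note that $\ell=o(t)$ and $m=O(r^3\mathrm e^{r^2/2})$.

*Step 1: Smoothing the sets.* Define the closed sets

$$E_i=\{x\mid\mathbb P[x+\tau W\in B_i]\ge\bar\Phi(2r)\},$$

and write $\mathbb P[X\in E_i]=\Phi(b_i)$. We claim that

$$\alpha b_i\ge r-t+2\ell-r^{-2}.\tag{14}$$

We may assume that $b_i<\infty$. By (G3), $\mathbb P[x+\tau W\notin B_i]\ge\Phi(2r-d(x,E_i^c)/\tau)$ for every $x$. By (G1), $d(X,E_i^c)\preceq\alpha(Z+b_i)^+$. Hence

$$\bar\Phi(r-t)\ge\mathbb P[Y\notin B_i]\ge\mathbb P\big[\tau Z'+\alpha(Z+b_i)^+\le2\ell\big]\ge\bar\Phi(\alpha b_i-2\ell)-\bar\Phi(2r).$$

Since $|r-t|\le r$, we have $\bar\Phi(r-t-r^{-2})-\bar\Phi(r-t)\ge r^{-2}\phi(r+1)>\bar\Phi(2r)$. This proves (14).

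For $x\in E_i$, (G1) also gives

$$\mathbb E\,d(x+\tau W,B_i)\le\tau\,\mathbb E(Z+2r)^+\le2\ell+r^{-2}.\tag{15}$$

Define

$$U_i=d(X,E_i)+2\ell+r^{-2}-t,\qquad I=\{i\mid U_i>-4\ell\}.$$

Both depend only on $X$. By (G1) and (14), $U_i\preceq\max\{\alpha Z-r+2r^{-2},\ 2\ell+r^{-2}-t\}$, and the second entry is below $-4\ell$. For every non-negative non-decreasing $\chi$, it follows that

$$\mathbb E[\chi(U_i);\,i\in I]\le\mathbb E\,\chi(\alpha Z-r+2r^{-2}).\tag{16}$$

If $i\notin I$, then (15) gives $\mathbb E[d(Y,B_i)\mid X]\le t+U_i\le t-4\ell$. By (G2), outside an event of probability at most $m\mathrm e^{-2r^2}=o(1)$,

$$d(Y,B_i)\le t-2\ell\qquad\forall i\notin I.\tag{17}$$

*Step 2: Directions that depend only on $X$.* For $i\in I$, let $x_i$ be the lexicographically first point of $E_i$ nearest to $X$. Put

$$u_i=\frac{X-x_i}{|X-x_i|},\qquad\beta_i=|X-x_i|-\tau\ell\ge t-7\ell>0,$$

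$$\xi_i(w)=\frac{d(x_i+\tau(w+\ell u_i),B_i)-2\ell-r^{-2}}{\tau}-\ell.$$

Given $X$, the function $\xi_i$ is 1-Lipschitz. By (15), and then by the Lipschitz property,

$$\mathbb E[\xi_i(W-\ell u_i)\mid X]\le-\ell,\qquad\mathbb E[\xi_i(W)\mid X]\le0.\tag{18}$$

Let $G_i=rU_i+\ell\xi_i(W)$. Since $Y-\beta_iu_i=x_i+\tau(W+\ell u_i)$, we have $G_i/r=d(Y-\beta_iu_i,B_i)+\beta_i-t$. Moreover, $|\beta_iu_i-h|\le\beta_i-u_i^\top h+|h|^2/(2\beta_i)$ for every $h$. The triangle inequality therefore gives

$$d(Y-h,B_i)-t\le\frac{G_i}r-u_i^\top h+\frac{|h|^2}{2(t-7\ell)}\qquad\forall i\in I,\ h\in\mathbb R^n.\tag{19}$$

*Step 3: Alignment with the noise.* For $i\in I$, put

$$\Delta_i=\ell\big(\xi_i(W)-u_i^\top W\big),\qquad p_i=r^{-4}\exp(rU_i+\ell^2/2).$$

By (16) and the identity $\alpha^2r^2=r^2-\ell^2$,

$$\mathbb E\sum_{i\in I}p_i\le mr^{-4}\mathrm e^{-r^2/2+2/r}=O(1/r).\tag{20}$$

By (G2) and (18), $\mathbb E[\mathrm e^{\ell\xi_i(W)}\mid X]\le\mathrm e^{\ell^2/2}$. Shifting the Gaussian density, we also get

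$$\mathbb E\big[\mathrm e^{\ell\xi_i(W)+\Delta_i}\,\big|\,X\big]=\mathrm e^{\ell^2/2}\,\mathbb E\big[\mathrm e^{2\ell\xi_i(W-\ell u_i)}\,\big|\,X\big]\le\mathrm e^{\ell^2/2}\,\mathrm e^{-2\ell^2+2\ell^2}=\mathrm e^{\ell^2/2}.$$

Thus $\mathrm e^{G_i}$ and $\mathrm e^{G_i+\Delta_i}$ both have conditional mean at most $r^4p_i$. By Markov's inequality and (20), with probability $1-O(1/r)$,

$$G_i\le4\log r\quad\text{and}\quad G_i+\Delta_i\le4\log r\qquad\forall i\in I.\tag{21}$$

For $\omega\in\mathbb R_+^I$, write $u(\omega)=\sum_{i\in I}\omega_iu_i$. Given $X$ and a non-zero $k\in\mathbb Z_+^I$, Markov's inequality shows that

$$\frac{\ell^2}2|u(k)|^2\ge\sum_{i\in I}k_i\big(\ell\,u_i^\top W+\log p_i\big)\tag{22}$$

fails with probability at most $\prod_ip_i^{k_i}$. If $\sum_ip_i\le1/2$, these products sum to at most $2\sum_ip_i$, and otherwise $2\sum_ip_i>1$. By (20), with probability $1-O(1/r)$, inequality (22) holds for all $k$ simultaneously.

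We have $\ell\,u_i^\top W+\log p_i=\ell^2/2+G_i-\Delta_i-4\log r$. Hence (21) and (22) imply

$$|u(k)|^2\ge\sum_{i\in I}k_i\Big(1-\frac{4(4\log r-G_i)}{\ell^2}\Big)\qquad\forall k\in\mathbb Z_+^I.\tag{23}$$

*Step 4: From integer to real weights.* Fix an outcome satisfying (21) and (23). We use random rounding, as in Maurey's empirical method (Pisier 1981). Let

$$\Lambda=20\log r,\qquad\zeta=2\Lambda/\ell^2=40/(\log r)^3.$$

Given $\omega\in\mathbb R_+^I$, round each $\omega_i/\Lambda$ independently to an adjacent integer $k_i$ with mean $\omega_i/\Lambda$. Since the $u_i$ are unit vectors, $\Lambda^2\,\mathbb E|u(k)|^2=|u(\omega)|^2+\Lambda^2\sum_i\operatorname{Var}k_i$. Averaging (23) over the rounding gives

$$|u(\omega)|^2\ge\sum_{i\in I}\big[\psi(\omega_i)-2\zeta(4\log r-G_i)\omega_i\big],\qquad\psi(\omega_i)=\Lambda\omega_i-\Lambda^2\operatorname{Var}k_i.$$

Here $\psi(x)=x^2$ for $0\le x\le\Lambda$, while $\psi(x)\ge\Lambda x-\Lambda^2/4\ge15x\log r$ for $x>\Lambda$.

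Put $c_i=G_i+1+\zeta(4\log r-G_i)$. By (21), $c_i\le1+4\log r$, so $2c_ix-\psi(x)\le(c_i^+)^2$ for all $x\ge0$. Also, $c_i=(1-\zeta)(G_i+\zeta')$ with $\zeta'=(1+4\zeta\log r)/(1-\zeta)=1+o(1)$. We conclude that

$$\sup_{\omega\ge0}\Big\{2\sum_{i\in I}\omega_i(G_i+1)-|u(\omega)|^2\Big\}\le\Gamma:=\sum_{i\in I}\big((G_i+\zeta')^+\big)^2.$$

The left-hand side is the dual of the problem of minimizing $|H|^2$ subject to $u_i^\top H\ge G_i+1$ for $i\in I$. As it is finite, Farkas' lemma and quadratic programming duality provide a vector $H$ with

$$u_i^\top H\ge G_i+1\quad\forall i\in I,\qquad|H|^2\le\Gamma.\tag{24}$$

*Step 5: The correction.* Apply (G2) conditionally on $X$, then (16), then (4). Since $\alpha Z+\tau Z'$ is standard normal,

$$\mathbb E\,\Gamma\le mr^2\,\mathbb E\Big[\Big(\Big(\alpha Z+\tau Z'-r+\frac{1+o(1)}r\Big)^+\Big)^2\Big]=(2\mathrm e+o(1))\,m\bar\Phi(r)\le(2\mathrm e\lambda+o(1))\,rt.$$

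Hence $\Gamma<2r(t-7\ell)$ with probability at least $1-\mathrm e\lambda-o(1)$, which is bounded away from zero. Some outcome therefore satisfies this inequality together with (17), (21) and (23). For that outcome, take $H$ from (24) and set $h=H/r$. For $i\in I$, (19) gives

$$d(Y-h,B_i)-t\le-\frac1r+\frac{\Gamma}{2r^2(t-7\ell)}<0.$$

Since $|h|^2<2t/r\le4$, (17) gives $d(Y-h,B_i)<t$ for $i\notin I$ as well. The point $Y-h$ is as required. □

*Proof of Theorem 3(ii).* By symmetry, it suffices to treat $K_1$. For every probability vector $\omega=(\omega_2,\dots,\omega_m)$, this cell lies in the half-space $\{\sum_j\omega_jz_j\le z_1\}$. If $d(Y,K_1)\le t$, then

$$\sum_j\omega_jY_j-Y_1\le t\sqrt{1+|\omega|^2}\le t+t|\omega|^2/2.$$

In that case $M\le Y_1+t$, where $M=\max_\omega\{\sum_j\omega_jY_j-t|\omega|^2/2\}$ is independent of $Y_1$.

Since $\mathrm e\lambda>1$, we can fix a small $\delta\in(0,1)$ with

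$$2\,\frac{1-\delta}{1+\delta}\Big(1-\frac1{2(1-\delta)\mathrm e^{1-\delta}\lambda}\Big)>1.\tag{25}$$

With $r'=r+\delta/r$, we have

$$\gamma(K_1^t)\le\Phi(t-r')+\int_{-\infty}^{r'}\mathbb P[M\le y]\,\phi(y-t)\,dy.\tag{26}$$

Fix $y\le r'$ and put $s=y-1/r$. We use soft-threshold weights, as is usual when estimating Gaussian distances to cones (Amelunxen et al. 2014). Let $T_k=\sum_{j=2}^m((Y_j-s)^+)^k$ for $k=1,2$. When $T_1>0$, the choice $\omega_j=(Y_j-s)^+/T_1$ gives

$$M\ge s+\frac{T_2}{T_1}\Big(1-\frac t{2T_1}\Big).$$

The mean $\mathbb ET_1$ decreases in $s$. So does $\mathbb ET_2/\mathbb ET_1$, which is the mean of the density proportional to $x\mathrm e^{-sx-x^2/2}$ on $x>0$. As $s\le r-(1-\delta)/r$, (4) yields, uniformly in $y$,

$$\mathbb ET_1\ge(\mathrm e^{1-\delta}\lambda-o(1))\,t,\qquad\mathbb ET_2/\mathbb ET_1\ge(2-o(1))/r.$$

By (25), we have $M>s+1/r=y$ whenever $|T_k-\mathbb ET_k|\le\delta\,\mathbb ET_k$ for both $k=1$ and $k=2$.

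The law of $Z-s$ given $Z>s$ is log-concave. Its $L^1$, $L^2$ and $L^4$ norms are therefore comparable up to absolute constants (Borell 1974). Hence $\operatorname{Var}T_k/(\mathbb ET_k)^2=O\big(1/(m\bar\Phi(s))\big)$. Chebyshev's inequality, the bound $m\bar\Phi(r')\ge(\mathrm e^{-\delta}\lambda-o(1))rt$ and the monotonicity of $\bar\Phi/\phi$ give

$$\mathbb P[M\le y]\le\frac{O(1)}{m\bar\Phi(y)}\le\frac{O(1)}{rt}\cdot\frac{\bar\Phi(r')}{\bar\Phi(y)}\le\frac{O(1)}{rt}\cdot\frac{\phi(r')}{\phi(y)},$$

with constants that depend only on $\lambda$. The integral in (26) is thus at most

$$\frac{O(1)}{rt}\,\phi(r')\int_{-\infty}^{r'}\mathrm e^{ty-t^2/2}\,dy=\frac{O(1)}{rt^2}\,\phi(t-r').$$

Since $|t-r|\le r$, we also have $\Phi(t-r)-\Phi(t-r')\ge\mathrm e^{-2}(\delta/r)\,\phi(t-r')$. As $t\to\infty$, this exceeds the integral, and (26) gives $\gamma(K_1^t)\le\Phi(t-r)$. □

*Proof of Corollary 1.* Fix $\delta>0$ and use (8) with $t=r$. For $r^2=\kappa_m+\delta$ and large $m$, Theorem 3(i) gives $R_m\le r$. For $r^2=\kappa_m-\delta$ and large $m$, Theorem 3(ii) shows that the sets $B_i=\mathbb R^m\setminus K_i^r$ have measure at least $1/2$. Every ball of radius $r$ has its center in some $K_i$ and hence misses $B_i$. Thus $R_m\ge r$. □
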